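\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sa}{\mathrm{a}}
\newcommand{\sbb}{\mathrm{b}}
\newcommand{\scc}{\mathrm{c}}
\newcommand{\sz}[1]{\lVert #1\rVert}

\begin{document}
\title{Optimal $k$-bit Delay Decodable Codes with a Limited Number of Code Tables Need Not Be Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hashimoto and Iwata proved that an optimal $k$-bit delay decodable code is complete: like a Huffman code, it leaves no branch unused. Their theorem allows any finite number of code tables. This paper proves two theorems showing that it fails when that number is limited to $m$. First, for every $m\ge2$, there are i.i.d.\ sources for which $m$ code tables attain arbitrarily small redundancy, while every complete code with at most $m$ code tables and any finite delay has redundancy at least a constant $c_m>0$. Second, for every $k\ge20$ and all but at most four of the limits $2\le m\le 2^{2^{\lfloor k/2\rfloor-3}}$, there is a source for which none of the best $k$-bit delay decodable codes with at most $m$ code tables is complete. The sources have large finite alphabets that depend on the parameters.
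\end{abstract}

\section{Introduction}
\label{sec:intro}

An encoder that switches between code tables can outperform the Huffman code \cite{Huffman} if the decoder may read a few bits ahead. AIFV codes \cite{YTH} do so with two code tables and two bits of delay. They are extended in \cite{HYH,SKM,SNYKM}.

Hashimoto and Iwata \cite{HI1} formalized such encoders as \emph{$k$-bit delay decodable code-tuples}. In \cite{HI}, they proved two general theorems. By \cite[Theorem 1]{HI}, the optimal average codeword length is attained with at most $2^{2^k}$ code tables. By \cite[Theorem 2]{HI}, every optimal code-tuple has a property that we call \emph{completeness}: if a recurrent code table can produce the first $k$ bits of a sequence, then it can produce the whole sequence. Later work shows that AIFV codes are optimal for $k=2$ \cite{HI2} and uses symmetry to reduce the number of code tables to be considered \cite{HI3}.

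Completeness is the equality case of the Kraft inequality for finite-state encoders given by Merhav \cite{Merhav} (see Remark \ref{rem:kraft}). For a single code table, it is a classical subject. Sch\"utzenberger \cite{Sch} proved that a finite complete code with finite delay is a prefix code, and Bruy\`ere, Wang, and Zhang \cite{BWZ} showed how to complete a code without increasing its delay when infinitely many codewords may be added.

The proof of \cite[Theorem 2]{HI} improves an incomplete code-tuple by first duplicating many of its code tables. It therefore does not tell a designer who can store only $m$ code tables whether incomplete code-tuples may be ignored. They may be ignored if $m=1$, if $k\le2$, or if $m\ge2^{2^k}$ (see Remark \ref{rem:positive}). We know of no earlier result on the remaining cases.

This paper proves two theorems on those cases. The first shows that, for every $m\ge2$, insisting on completeness can multiply the redundancy by an arbitrarily large factor, and that no finite delay compensates for it. For example, two code tables can come arbitrarily close to the entropy of sources on which every complete finite-delay code-tuple with two code tables loses more than $0.0045$ bits per symbol. The second theorem fixes the delay $k\ge20$ and shows that \cite[Theorem 2]{HI} fails for every limit $m$ from $2$ to $2^{2^{\lfloor k/2\rfloor-3}}$, with at most four exceptions. Hence the limit from which that theorem holds for all sources is doubly exponential in $k$. It also follows that the bound of \cite[Theorem 1]{HI} cannot be made smaller than doubly exponential. In both theorems, the source and its alphabet depend on the parameters.

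Section \ref{sec:prelim} recalls the definitions and restates decodability as a packing condition. Section \ref{sec:main} proves the two theorems, and Section \ref{sec:conclusion} states what remains open. The longer proofs of lemmas are in Appendix \ref{sec:proofs}, and Appendix \ref{sec:notation} lists the main notations.

\section{Preliminaries}
\label{sec:prelim}

A \emph{source} is i.i.d.\ with a positive distribution $\mu$ on a finite alphabet $\cS$, where $|\cS|\ge2$. Its entropy is $H(\mu)$, and $\log$ has base $2$. Let $\cC\coloneqq\{0,1\}$. We write $\lambda$ for the empty sequence, $|w|$ for the length of $w$, and $\preceq$ (resp.\ $\prec$) for the prefix (resp.\ proper prefix) relation.

Let $\Omega$ be the set of infinite binary sequences, and let $wX\coloneqq\{w\xi:\xi\in X\}$ for $w\in\cC^*$ and $X\subseteq\Omega$. The set $w\Omega$ is a \emph{cylinder of depth} $|w|$. A \emph{$d$-set} is a union of cylinders of depth $d$. Its \emph{size} $\sz{X}$ is its uniform measure, so that $\sz{wX}=2^{-|w|}\sz{X}$. Using binary expansions, we write unions of consecutive cylinders as intervals; for example, $[0,3/4)=0\Omega\cup10\Omega$.

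\subsection{Code-tuples}

The notions in this subsection are those of \cite{HI}. A \emph{code-tuple} $F$ consists of finitely many code tables $f_i:\cS\to\cC^*$ and mappings $\tau_i$. In table $i$, the symbol $s$ is encoded to $f_i(s)$, and the next symbol is encoded in table $\tau_i(s)$. For $x\in\cS^*$, let $f_i^*(x)$ be the codeword sequence and $\tau^*_i(x)$ the table reached when $x$ is encoded from table $i$. Put
\begin{align*}
\cP^k_{F,i}&\coloneqq\{z\in\cC^k: z\preceq f_i^*(x)\text{ for some }x\in\cS^*\},\\
\bar\cP^k_{F,i}(w)&\coloneqq\{z\in\cC^k: wz\preceq f_i^*(sx)\text{ and }w\prec f_i(s)\text{ for some }s\in\cS,\ x\in\cS^*\}.
\end{align*}

\begin{definition}
\label{def:dec}
A code-tuple $F$ is \emph{$k$-bit delay decodable} if the following hold for every $i$.
\begin{itemize}
\item[(i)] $\cP^k_{F,\tau_i(s)}\cap\bar\cP^k_{F,i}(f_i(s))=\emptyset$ for every $s\in\cS$.
\item[(ii)] $\cP^k_{F,\tau_i(s)}\cap\cP^k_{F,\tau_i(s')}=\emptyset$ whenever $s\ne s'$ and $f_i(s)=f_i(s')$.
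\end{itemize}
\end{definition}

A code-tuple is \emph{extendable} if $\cP^1_{F,i}\ne\emptyset$ for every $i$. Let $\mathcal R_F$ be the set of tables that are reachable from every table. Then $F$ is \emph{regular} if $\mathcal R_F\neq\emptyset$, and \emph{irreducible} if $\mathcal R_F$ contains all tables. The tables of a regular code-tuple have a unique stationary distribution $(\pi_i)$, whose support is $\mathcal R_F$ \cite[Lemma 8]{HI}. The \emph{average codeword length} is $L(F)\coloneqq\sum_i\pi_i\sum_s\mu(s)|f_i(s)|$, and the \emph{redundancy} is $L(F)-H(\mu)$.

\subsection{Complete Code-tuples}

\begin{definition}
Let $\mathscr F_{k,m}$ be the set of regular, extendable, $k$-bit delay decodable code-tuples with at most $m$ code tables. A code-tuple $F\in\mathscr F_{k,m}$ is
\begin{itemize}
\item[(i)] \emph{$(k,m)$-optimal} if it minimizes $L$ over $\mathscr F_{k,m}$;
\item[(ii)] \emph{complete} if, for every $i\in\mathcal R_F$, every finite sequence that begins with an element of $\cP^k_{F,i}$ is a prefix of $f_i^*(x)$ for some $x\in\cS^*$.
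\end{itemize}
\end{definition}

A $(k,m)$-optimal code-tuple exists: there are finitely many choices of the mappings $\tau_i$, so $L$ takes finitely many values below any bound. Deleting the tables outside $\mathcal R_F$ preserves $L(F)$, completeness, and membership in $\mathscr F_{k,m}$ \cite[Lemmas 7 and 9]{HI}. We therefore assume irreducibility in all lower bounds.

A minimizer of $L$ over $\bigcup_m\mathscr F_{k,m}$ is called \emph{$k$-optimal}. The two results of \cite{HI} mentioned above state that some $k$-optimal code-tuple has at most $2^{2^k}$ code tables, and that every $k$-optimal code-tuple is complete.

\subsection{Packings}

The next definition is a set-theoretic form of the rule for modes and expanded codewords in \cite{SKM,SNYKM}.

\begin{definition}
A \emph{$k$-packing} of $F$ assigns a non-empty $k$-set $X_i$ to each table $i$ so that the sets $f_i(s)X_{\tau_i(s)}$, $s\in\cS$, are disjoint subsets of $X_i$. The set $f_i(s)X_{\tau_i(s)}$ is the \emph{piece} of $s$ in table $i$. The packing is \emph{tight} if the pieces of table $i$ cover $X_i$ for every $i$.
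\end{definition}

\begin{lemma}
\label{lem:packing}
The following statements (i) and (ii) hold.
\begin{itemize}
\item[(i)] A code-tuple with a $k$-packing is extendable and $k$-bit delay decodable.
\item[(ii)] If $F\in\mathscr F_{k,m}$ is irreducible, then the sets $X_i\coloneqq\bigcup_{z\in\cP^k_{F,i}}z\Omega$ form a $k$-packing, which is tight if and only if $F$ is complete.
\end{itemize}
\end{lemma}

The proof is in Appendix \ref{app:packing}.

\begin{remark}
\label{rem:kraft}
The Kraft matrix \cite{Merhav} has entries $K_{ij}=\sum_{s:\tau_i(s)=j}2^{-|f_i(s)|}$. In Lemma \ref{lem:packing} (ii), the positive vector $v=(\sz{X_i})_i$ satisfies $Kv\le v$, with equality exactly when the packing is tight. By the Perron--Frobenius theorem, an irreducible $F\in\mathscr F_{k,m}$ is complete if and only if $K$ has spectral radius $1$.
\end{remark}

\begin{remark}
\label{rem:positive}
A $(k,1)$-optimal code-tuple has Kraft sum $1$ and is thus complete. If $k\le1$ \cite{HI1}, if $k=2$ and $m\ge2$ \cite{HI2}, or if $m\ge2^{2^k}$ \cite{HI}, then every $(k,m)$-optimal code-tuple is $k$-optimal and is again complete.
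\end{remark}

\subsection{Potentials and Mantissas}

A \emph{potential} is a function $\phi:(0,\infty)\to\mathbb R$ with $\phi(x/2)=\phi(x)+1$. It plays the role of the bias of a Markov decision process \cite{Puterman}, which is also used in \cite{HI}. Given a potential and a $k$-packing, the \emph{cost} of table $i$ is
\[
C_i\coloneqq\sum_{s\in\cS}\mu(s)\,\phi\bigl(\sz{f_i(s)X_{\tau_i(s)}}\bigr)-\phi(\sz{X_i}).
\]
It is unchanged if we \emph{scale} the table, that is, multiply all sizes in this formula by the same power of two. Put $q_i(s)\coloneqq\sz{f_i(s)X_{\tau_i(s)}}/\sz{X_i}$ and $\chi(t)\coloneqq(t-1-\ln t)/\ln2\ge0$.

\begin{lemma}
\label{lem:cost}
For a regular code-tuple $F$ with a $k$-packing, the following statements (i) and (ii) hold.
\begin{itemize}
\item[(i)] $L(F)=\sum_i\pi_iC_i$ for every potential.
\item[(ii)] $L(F)-H(\mu)\ge\sum_i\pi_i\sum_s\mu(s)\,\chi(q_i(s)/\mu(s))$.
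\end{itemize}
\end{lemma}

\begin{proof}
The potential of the piece of $s$ is $|f_i(s)|+\phi(\sz{X_{\tau_i(s)}})$. The terms $\phi(\sz{X_j})$ cancel by stationarity, which gives (i). Taking $\phi=-\log$ gives $L(F)-H(\mu)=\sum_i\pi_i\sum_s\mu(s)\log(\mu(s)/q_i(s))$, and (ii) follows from $\sum_sq_i(s)\le1$.
\end{proof}

For a fixed $k\ge1$, put $u\coloneqq2^{-k}$ and $N\coloneqq2^{k-1}$. The \emph{mantissa} of $x>0$ is the unique number of the form $2^ex$, $e\in\mathbb Z$, in $(N,2N]$. We call $x$ \emph{representable} if its mantissa is an integer. The mantissa of table $i$ is that of $\sz{X_i}$. We use two immediate facts.
\begin{itemize}
\item In a $k$-packing, the size of the piece of $s$ in table $i$ is representable and has the mantissa of table $\tau_i(s)$.
\item If $\omega$ is a power of two, then every representable $x\ge N\omega$ is a multiple of $\omega$.
\end{itemize}

\section{Main Results}
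\label{sec:main}

\subsection{Theorem \ref{thm:gap}}

The first theorem compares complete and incomplete code-tuples with the same limit on the number of code tables. For $m\ge2$, put
\[
\beta_m\coloneqq\prod_{j=1}^{m-1}\bigl(1-2^{-j/m}\bigr),\qquad c_m\coloneqq\frac{\beta_m}{8m^3(m-1)^2}.
\]
In particular, $c_2>0.0045$.

\begin{theorem}
\label{thm:gap}
For any integer $m\ge2$ and any $\eta>0$, there exist a source $\mu$ and an integer $k$ satisfying the following conditions (a) and (b).
\begin{itemize}
\item[(a)] Some $F\in\mathscr F_{k,m}$ satisfies $L(F)-H(\mu)<\eta$.
\item[(b)] For every $k'\ge0$, every complete $F\in\mathscr F_{k',m}$ satisfies $L(F)-H(\mu)\ge c_m$.
\end{itemize}
\end{theorem}

The idea is as follows. Every probability of the source is close to $2^{-1/m}$ times a power of two. An efficient code-tuple must then run through all $m$ tables in a cycle, so that almost all pieces of a table are copies of one set. Copies of a suitable set can fill a cylinder almost entirely. Our sets are defined by the parity of an initial run, as in the decoding of the classical suffix code $\{0,01,11\}$. Filling a cylinder exactly is much more expensive, as we show by a counting argument in the spirit of Sch\"utzenberger's theorem \cite{Sch}.

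\begin{proof}[Proof of Theorem \ref{thm:gap}]
Let $t$ be a large integer and $k\coloneqq2t^2$. All limits are taken as $t\to\infty$ with $m$ fixed. For $1\le j<m$, choose $W_j\subseteq\cC^t$ with $|W_j|=\lfloor(2^{j/m}-1)2^t\rfloor$, and put
\[
\kappa_j\coloneqq|W_j|2^{-t},\qquad V_j\coloneqq\{\lambda\}\cup W_j.
\]
Cut each infinite sequence into words of $t$ bits. Let $X_j$ be the set of sequences whose initial run of words from $W_j$ has an even length less than $2t$. Then $X_j$ is a $k$-set, and
\[
\sz{X_j}=(1-\kappa_j)\sum_{e=0}^{t-1}\kappa_j^{2e}=\frac{1-\kappa_j^{2t}}{1+\kappa_j}\longrightarrow2^{-j/m}.
\]
The sets $wX_j$, $w\in V_j$, are disjoint, because for $w\in W_j$ the sequences in $wX_j$ begin with $w$ and have an initial run of odd length. Put $X_0\coloneqq\Omega$.

Let $\cS\coloneqq\{1,\dots,n\}\times V_1\times\dots\times V_{m-1}$. For $s=(e,w_1,\dots,w_{m-1})$, put
\[
\ell(s)\coloneqq k+\sum_j|w_j|,\qquad \mu(s)\coloneqq\frac{2^{-\ell(s)}}{\Gamma},\qquad\text{where }\ \Gamma\coloneqq n2^{-k}\prod_j(1+\kappa_j).
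\]
Here $n$ is the largest integer such that
\begin{equation}
\label{eq:fit}
\Gamma\le(1+\kappa_j)\sz{X_{j-1}}\quad(1\le j<m),\qquad\Gamma\le2\sz{X_{m-1}}.
\end{equation}
All right-hand sides tend to $2^{1/m}$, and so does $\Gamma$. The symbols with the largest $\ell(s)$ are called \emph{rarest}. Their total probability is $\beta\coloneqq\prod_j\kappa_j/(1+\kappa_j)$. We have $\beta\le\beta_m<0.3$ and $\beta\to\beta_m$.

(Proof of (a)): By Kraft's construction, cylinders of prescribed depths at least $k$ can be placed disjointly in any $k$-set whose size is at least their total size.

For $1\le j<m$, we define table $j-1$ as follows. Group the symbols that differ only in $w_j$, and give each group a cylinder $z\Omega$ of depth $\ell(s)-|w_j|$. These cylinders have total size $\Gamma/(1+\kappa_j)$, so they fit disjointly in $X_{j-1}$ by \eqref{eq:fit}. Put $f_{j-1}(s)\coloneqq zw_j$ and $\tau_{j-1}(s)\coloneqq j$. In table $m-1$, give the symbols disjoint cylinders $f_{m-1}(s)\Omega\subseteq X_{m-1}$ of depth $\ell(s)+1$, again by \eqref{eq:fit}, and put $\tau_{m-1}(s)\coloneqq0$.

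The sets $X_j$ form a $k$-packing and the tables are used cyclically. Hence $F\in\mathscr F_{k,m}$ by Lemma \ref{lem:packing} (i), and
\[
L(F)-H(\mu)=\frac1m-\log\Gamma\longrightarrow0.
\]

(Proof of (b)): Let $F\in\mathscr F_{k',m}$ be irreducible and complete. From now on, $(X_i)$ denotes its tight packing from Lemma \ref{lem:packing} (ii). Put $\delta\coloneqq1/(m(m-1))\le1/2$ and
\begin{equation}
\label{eq:error}
e(i,s)\coloneqq\log q_i(s)+\ell(s)+\frac1m=\ell(s)-|f_i(s)|+\log\frac{\sz{X_{\tau_i(s)}}}{\sz{X_i}}+\frac1m.
\end{equation}
Call $s$ \emph{good} in table $i$ if $|e(i,s)|<\delta$, and \emph{bad} otherwise. Let $b_i$ be the probability of the bad symbols of table $i$, and let $B\coloneqq\sum_i\pi_ib_i$. We claim that
\begin{equation}
\label{eq:bad}
B\ge\frac{\beta}{(2+\beta)m}.
\end{equation}
To prove this, we may assume $B<1/m$.

First, consider the transitions caused by good symbols. Along a closed walk of $l$ such transitions, the values \eqref{eq:error} add up to an integer plus $l/m$, and their sum has absolute value less than $l\delta$. This is impossible for $1\le l<m$. On the other hand, $m$ consecutive transitions of the stationary encoder are all good with probability at least $1-mB>0$. Such a walk repeats a table, so it is a cycle through exactly $m$ tables. Number the tables modulo $m$ along this cycle. Every good symbol of table $i$ leads to table $i+1$, since otherwise there would be a shorter closed walk. Thus $\pi_{i+1}\ge\pi_i-\pi_ib_i$. Starting from a table of probability at least $1/m$, we obtain
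\begin{equation}
\label{eq:pi}
\pi_i\ge1/m-B\quad\text{for every }i.
\end{equation}
Also, by \eqref{eq:error} and $\delta\le1/2$, the integer $|f_i(s)|-\ell(s)$ is the same for all good symbols of table $i$.

Next, let $r$ be the least integer such that all $X_j$ are $r$-sets. If $r=0$, then all $X_j$ equal $\Omega$, and \eqref{eq:error} shows that no symbol is good. Hence $r\ge1$, and there are a table $j$ and $z\in\cC^{r-1}$ such that $X_j$ contains exactly one of the two halves of $z\Omega$. Put $i\coloneqq j-1$. We show that table $i$ has at least as many bad symbols as good rarest symbols.

Let $s$ be a good rarest symbol of table $i$, and put $w\coloneqq f_i(s)$. The good symbols of table $i$ have distinct codewords, because they all lead to table $j$ and their pieces are disjoint. None of these codewords is longer than $w$. If $w=\lambda$, then $s$ is the only good symbol and the assertion is trivial. Otherwise, the cylinder $Z\coloneqq wz\Omega$ has depth $|w|+r-1\ge r$ and meets $X_i$, so $Z\subseteq X_i$. The piece of $s$ covers exactly half of $Z$. By tightness, the piece of some $s'\ne s$ meets $Z$ without containing it. That piece is an $(|f_i(s')|+r)$-set, so $|f_i(s')|\ge|w|$ and thus $w\preceq f_i(s')$. Therefore $s'$ is bad. Different good rarest symbols have different codewords $w$ of the same length, so they give different symbols $s'$. This proves the assertion.

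Every symbol is at least as probable as a rarest one, so $b_i\ge\beta-b_i$. With \eqref{eq:pi}, this gives $B\ge(1/m-B)\beta/2$, which is \eqref{eq:bad}.

Finally, a bad symbol satisfies $|\log(q_i(s)/\mu(s))|\ge\delta-|1/m-\log\Gamma|$. From $e^{-y}-1+y\ge y^2/2-y^3/6$ for $y\ge0$, we get $\chi(2^{\delta})\ge\chi(2^{-\delta})>0.306\,\delta^2$. Hence, for all sufficiently large $t$, independently of $k'$ and $F$,
\[
L(F)-H(\mu)\overset{\rm(A)}{\ge}0.3\,\delta^2B\overset{\rm(B)}{\ge}\frac{0.3\,\beta}{2.3\,m^3(m-1)^2}\overset{\rm(C)}{\ge}c_m,
\]
where (A) uses Lemma \ref{lem:cost} (ii), (B) uses \eqref{eq:bad}, and (C) uses $\beta\to\beta_m$ and $0.3/2.3>1/8$.
\end{proof}

\subsection{Theorem \ref{thm:range}}

In Theorem \ref{thm:gap}, the delay is chosen after $m$. The second theorem fixes the delay and lets $m$ range up to a doubly exponential value.

\begin{theorem}
\label{thm:range}
Let $k$ and $m$ be integers satisfying one of the following conditions (a) and (b).
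\begin{itemize}
\item[(a)] $k\ge5$ and $2\le m\le2^{k-1}-5$.
\item[(b)] $k\ge20$ and $2^{k-1}\le m\le2^{2^{\lfloor k/2\rfloor-3}}$.
\end{itemize}
Then there exists a source for which no $(k,m)$-optimal code-tuple is complete.
\end{theorem}

\begin{corollary}
For $k\ge20$, the following statements (i) and (ii) hold.
\begin{itemize}
\item[(i)] Let $m^*$ be the least integer such that, for all $m\ge m^*$ and all sources, every $(k,m)$-optimal code-tuple is complete. Then $2^{2^{\lfloor k/2\rfloor-3}}<m^*\le2^{2^k}$.
\item[(ii)] For some source, every $k$-optimal code-tuple has more than $2^{2^{\lfloor k/2\rfloor-3}}$ code tables.
\end{itemize}
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:range} (b) with the largest $m$. Together with Remark \ref{rem:positive}, this gives (i). A $k$-optimal code-tuple with at most $m$ tables would be $(k,m)$-optimal and also complete by \cite[Theorem 2]{HI}, which gives (ii).
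\end{proof}

Both cases of Theorem \ref{thm:range} follow the same plan. Most of the symbols serve to fix the use of all $m$ tables. A few much rarer symbols then face a space that none of these tables can fill.

\begin{proof}[Proof of Theorem \ref{thm:range} (a)]
Let $\phi$ be the potential that equals $-\log x$ at the powers of two and is linear between them. It is convex, and $\phi(x)=2-2x$ on $[1/2,1]$. Choose $m-1\le N-6$ distinct integers
\[
M_1,\dots,M_{m-1}\in\{N+3,\dots,2N-3\}\setminus\{3N/2\},\qquad M_1=2N-3.
\]
Put $Y_q\coloneqq[0,M_qu)$, $d_q\coloneqq(k+1)q+1$, $D\coloneqq d_{m-1}+k+2$, and $\omega\coloneqq2^{-D-k}$.

(The source): Partition $\Omega$ into the \emph{heads} $0^{d_q-1}1Y_q$, $1\le q<m$, and cylinders of depth $D$, called \emph{small fillers}. For a large integer $n$, place a copy of this partition in one cylinder of depth $n$, and call the other $2^n-1$ cylinders of depth $n$ \emph{common fillers}. The alphabet has one symbol for each part and one further symbol $\scc$. For $s\ne\scc$, let $y_s^*$ be $2^n$ times the size of its part, so that $\sum_{s\neq\scc} y^*_s=2^n$. Define weights by
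\[
\nu(s)\coloneqq\tfrac23y^*_s\ \text{ for a filler},\qquad\nu(s)\coloneqq2^{-d_q-1}\ \text{ for head }q,\qquad\nu(\scc)\coloneqq\frac{\omega}{2(D+k)},
\]
and let $\mu\coloneqq\nu/Z$, where $Z\coloneqq\sum_s\nu(s)$. In what follows, the constants in $O(\cdot)$ depend only on $k$ and $m$. There are $O(1)$ symbols other than the common fillers, and their weights do not depend on $n$. Hence $Z=\frac232^n+O(1)$ and $H(\mu)=n+O(2^{-n})$.

For $s\ne\scc$, put $E_s(y)\coloneqq\nu(s)(\phi(y)-\phi(y^*_s))+y-y^*_s$. Computing the slopes of $\phi$ gives
\begin{equation}
\label{eq:excess}
E_s(y)\ge\tfrac13|y-y^*_s|\ \text{ for a filler},\qquad E_s(y)\ge\tfrac12\operatorname{dist}(y,J_q)\ \text{ for head }q,
\end{equation}
where $J_q\coloneqq[2^{-d_q-1},2^{-d_q}]$. The first inequality is an equality on $[y^*_s/2,2y_s^*]$.

Call a table \emph{plain} if $\sz{X_i}$ is a power of two. Scale a plain table to the size $2^n$, let $y_s$ be the scaled sizes of its pieces, and put $\rho\coloneqq2^n-\sum_{s\ne\scc}y_s\ge y_\scc>0$. Then
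\begin{equation}
\label{eq:plain}
C_i=C^\circ+\frac{\Delta+\nu(\scc)\phi(y_\scc)}{Z},\qquad\Delta\coloneqq\rho+\sum_{s\ne\scc}E_s(y_s),
\end{equation}
where $C^\circ\coloneqq n+\sum_{s\ne\scc}\mu(s)\phi(y^*_s)=n+O(2^{-n})$.

(A code-tuple $F^\circ$): Its packing consists of $\Omega,Y_1,\dots,Y_{m-1}$. We specify each table by its pieces; a piece that is a cylinder leads to the table of $\Omega$. The table of $\Omega$ uses the above partition, except that one small filler $w\Omega$ is replaced by $wY_1$. This frees three cylinders of scaled size $\omega$, and one of them is given to $\scc$. Here $\Delta=4\omega$ and $\phi(\omega)=D+k$, so this table has cost $C_0=C^\circ+4.5\,\omega/Z$.

A set $Y_q$ of size $x$ consists of $x2^n$ cylinders of depth $n$. In one of them, we arrange all symbols except the common fillers as in the table of $\Omega$. We halve $(1-x)2^n$ of the others, which yields $2^n-1$ cylinders for the common fillers. The cost of this table is
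\[
C_0+\frac{2}{3Z}\cdot2(1-x)2^n-\phi(x)=C_0+O(2^{-n}).
\]
Common fillers always lead to the table of $\Omega$, so the other tables have total probability $O(2^{-n})$. Thus $F^\circ\in\mathscr F_{k,m}$ and
\begin{equation}
\label{eq:upper}
L(F^\circ)=C^\circ+4.5\,\omega/Z+O(4^{-n}).
\end{equation}

Now suppose that an irreducible complete $F\in\mathscr F_{k,m}$ satisfies $L(F)\le L(F^\circ)$, and consider its tight packing.

(Plain tables of $F$): We show that $\Delta\ge5\omega$. Assume the contrary. By \eqref{eq:excess}, the deviations $y_s-y^*_s$ of the fillers have total absolute value less than $15\omega$. Since $0<\rho<5\omega$, the deviations of the heads have a sum of absolute value less than $20\omega$. Put $u_q\coloneqq u2^{-d_q}$, and note that $20\omega\le u_q/2$. The scaled size of head $q$ is representable and lies within $10\omega$ of $J_q$, so it lies in $J_q$. Its deviation is therefore a multiple of $u_q$ of absolute value at most $2^{-d_q-1}$. If $q$ were the first head with a nonzero deviation, the sum of the deviations of the heads would have absolute value at least
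\[
u_q-\sum_{q'>q}2^{-d_{q'}-1}\ge u_q/2\ge20\omega.
\]
Hence no head deviates. It follows that $F$ has tables with the mantissas $M_1,\dots,M_{m-1}$ and $2N$, and so it has no other tables.

Consequently, a filler that shrinks does so by at least $3\omega$, and a filler that grows does so by at least $6\omega$. Every filler has $y_s>(2N-15)\omega\ge N\omega$, so $\rho$ is a positive multiple of $\omega$. If $g$ is the total growth of the fillers, their total shrinkage is $g+\rho$, and \eqref{eq:excess} gives
\[
5\omega>\Delta\ge\tfrac23g+\tfrac43\rho.
\]
This excludes $g\ge6\omega$. Thus $g=0$ and $3\omega\le\rho<15\omega/4$, that is, $\rho=3\omega$. Tightness gives $y_\scc=3\omega$. The mantissa of $3\omega$ is $3N/2$, which belongs to no table of $F$. This is a contradiction.

If $y_\scc\le1$, then $\phi(y_\scc)\ge0$. If $y_\scc>1$, then $\Delta\ge y_\scc$ and $\phi(y_\scc)\ge1-y_\scc$, so the numerator in \eqref{eq:plain} is at least $1$. In both cases,
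\begin{equation}
\label{eq:plainlower}
C_i\ge C^\circ+5\omega/Z.
\end{equation}

(The other tables of $F$): Scale such a table to the size $x2^n$ with $1/2<x<1$. For all $y>0$, the quantity $\nu(s)\phi(y)+\frac43y$ is at least $\frac43$ for a common filler and at least $-O(1)$ for any other symbol. Summing over the pieces gives $\sum_s\nu(s)\phi(y_s)\ge\frac43(1-x)2^n-O(1)$. Since $\phi(x2^n)=2(1-x)-n$, we get
\begin{equation}
\label{eq:otherlower}
C_i\ge C^\circ-O(2^{-n}).
\end{equation}

We also need to know that these tables are rarely used. Write $\sz{X_i}=M2^{-e}$ with $M>1$ odd, and let $n\ge2k$. A piece of size exactly $2^{-n}\sz{X_i}$ has a codeword of length at least $e+n-k$, so it lies in a cylinder of depth $e+n-k$. Because $M$ does not divide $2^k$, such pieces fill at most the fraction $1-u$ of that cylinder. Since $X_i$ is a union of such cylinders, there are at most $(1-u)2^n$ such pieces. Hence at least $u2^n-1$ common fillers have $q_i(s)\ne2^{-n}$. Distinct representable numbers differ by a factor of at least $1+u$, and a common filler has $\mu(s)=2^{-n}(1+O(2^{-n}))$. Thus, for large $n$, the sum $\sum_s\mu(s)\chi(q_i(s)/\mu(s))$ is at least a positive constant depending only on $k$. As $L(F)-H(\mu)=O(2^{-n})$, Lemma \ref{lem:cost} (ii) shows that these tables have total probability $O(2^{-n})$.

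By \eqref{eq:plainlower}, \eqref{eq:otherlower}, and Lemma \ref{lem:cost} (i), we obtain $L(F)\ge C^\circ+5\omega/Z-O(4^{-n})$. For large $n$, this contradicts $L(F)\le L(F^\circ)$ and \eqref{eq:upper}.
\end{proof}

There are only $N$ mantissas, so for case (b) the source must constrain the sets $X_i$ beyond their sizes. Fix $k$ and $m$ as in (b), and put
\[
h\coloneqq\lceil k/2\rceil,\qquad T\coloneqq2^{k-h},\qquad R\coloneqq T/8.
\]
Then $128\le R\le2^{h-3}$ and $N\le m\le2^R$. A \emph{cell} is a cylinder of depth $k$, and a \emph{block} is a cylinder of depth $h$. Each block consists of $T$ cells.

\begin{definition}
A \emph{shape} is a $k$-set of size greater than $1/2$. Its \emph{profile} is the multiset of the numbers of its cells in the $2^h$ blocks. A shape $Y$ is \emph{porous} if it is disjoint from some block, and it meets every block $A\not\subseteq Y$ exactly in the last $r$ cells of $A$ for some $0\le r\le R$ depending on $A$.
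\end{definition}

If $Y$ is a shape, then $\sz{wY}$ determines $|w|$ and $\sz Y$. The following Lemmas \ref{lem:family}--\ref{lem:exact} are proved in Appendices \ref{app:family}--\ref{app:exact}.

\begin{lemma}
\label{lem:family}
There is a family $\cY$ of exactly $m$ shapes, some of which are called \emph{marked}, satisfying the following conditions (i)--(v).
\begin{itemize}
\item[(i)] $\cY$ contains $[0,3/4-Tu)$ and all shapes $[0,x)$ with $7/8\le x\le1$.
\item[(ii)] Every $Y\in\cY$ has a cell whose deletion gives a member of $\cY$ or the set $[0,1/2)$.
\item[(iii)] The marked shapes are porous and have distinct profiles. An unmarked member is the only member of its size.
\item[(iv)] For $0\le n\le5T$, every member of size $3/4+nu$ is marked, and more than $2^{h-2}$ blocks are not contained in it.
\item[(v)] For $1\le n\le10T$, every member of size $1/2+nu$ is marked and has exactly one cell in some block.
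\end{itemize}
\end{lemma}

By (i) and (ii), all $N$ possible sizes of a shape occur in $\cY$. Let $Y^1,\dots,Y^Q$ be the marked shapes, and put $\theta\coloneqq2^{-h-k}$ and $\omega\coloneqq\theta^Q$.

We build a collection of disjoint sets in $Q$ rounds. In round $1$, partition $\Omega$ into $Y^1$, called the \emph{head} of the round, and the sets $A\setminus Y^1$ for the blocks $A=w\Omega\not\subseteq Y^1$. Each of the latter has the form $w[0,1-r/T)$ with $0\le r\le R$. In one block $w\Omega$ disjoint from $Y^1$, replace the part $w\Omega$ by $w[0,1-u)$. This frees one cylinder of size $\theta$. Round $2$ places a copy of the same construction for $Y^2$ in the free cylinder, and so on.

We obtain disjoint sets $w_sY_s$, indexed by a set $\cS_0$, which cover all of $\Omega$ except one cylinder $v\Omega$ of size $\omega$. By Lemma \ref{lem:family} (i), all $Y_s$ belong to $\cY$. The sizes $y^*_s\coloneqq\sz{w_sY_s}$ satisfy
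\begin{equation}
\label{eq:targets}
\sum_{s\in\cS_0}y^*_s=1-\omega,\qquad y^*_s\ge\tfrac782^{-h}\theta^{Q-1}=\tfrac74N\omega.
\end{equation}
These sizes alone determine the profiles of the heads.

\begin{lemma}
\label{lem:rigid}
Let $w'_sY'_s$, $s\in\cS_0$, be disjoint sets of sizes $y^*_s$, where the $Y'_s$ are arbitrary shapes. If $s$ is the head of round $q$, then $Y'_s$ has the profile of $Y^q$. The uncovered part of $\Omega$ is a single cylinder of size $\omega$.
\end{lemma}

We now define a source that forces these sizes. It has one very frequent symbol $\sa$. As in run-length coding \cite{Golomb}, the encoder will spend one bit on many consecutive occurrences of $\sa$. Put $\varepsilon\coloneqq u/16$ and $p\coloneqq1-\varepsilon$. Let $\phi$ be the continuous potential defined by
\begin{equation}
\label{eq:phi}
\phi\Bigl(\frac12+tu\Bigr)\coloneqq\frac{p^t-p^N}{1-p^N}\qquad(0\le t\le N),
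\end{equation}
and let $-\gamma$ be its left derivative. On $(1/2,1]$, the function $\gamma$ is proportional to $p^t$ and has mean $2$. Since $p^N\ge1-N\varepsilon=31/32$, we have
\begin{equation}
\label{eq:slope}
1.9\le\gamma(x)\le2.1\quad(1/2<x\le1),\qquad\gamma(x/2)=2\gamma(x)\quad(x>0).
\end{equation}
Thus $\gamma$ is strictly decreasing on $(0,\infty)$, and $\phi$ is strictly convex.

Let $\nu(s)\coloneqq\Lambda/\gamma(y^*_s)$, where $\Lambda$ makes $\nu$ a distribution on $\cS_0$. For a parameter $0<\delta\le1/2$, define a source on $\cS_0\cup\{\sa,\sbb,\scc\}$ by
\[
\mu(\sa)\coloneqq p,\qquad\mu(s)\coloneqq\varepsilon(1-\delta)\nu(s)\ \ (s\in\cS_0),\qquad\mu(\sbb)\coloneqq\tfrac34\varepsilon\delta,\qquad\mu(\scc)\coloneqq\tfrac14\varepsilon\delta.
\]
Consider a table $i$ of any code-tuple with a $k$-packing, scaled to a size $x\in(1/2,1]$. Write the scaled size of the piece of $\sa$ as $x-ru$, and that of any other symbol $s$ as $y_su$. The table is \emph{exact} if $r=1$ and $y_s=y^*_s$ for all $s\in\cS_0$. Put
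\[
\psi_i\coloneqq\tfrac34\phi(y_\sbb/\omega)+\tfrac14\phi(y_\scc/\omega).
\]

\begin{lemma}
\label{lem:slack}
There are positive constants $\Delta_0$ and $K_0$, independent of $\delta$ and of the code-tuple, and a number $C^\circ$ independent of the code-tuple, such that every table satisfies
\[
C_i=C^\circ+\varepsilon(\Delta_i+\delta\psi_i),\qquad\psi_i\ge-K_0,
\]
where $\Delta_i=0$ if the table is exact and $\Delta_i\ge\Delta_0$ otherwise.
\end{lemma}

\begin{lemma}
\label{lem:exact}
Let $\cI$ be a non-empty set of exact tables such that $\tau_i(s)\in\cI$ for all $i\in\cI$ and $s\in\cS_0\cup\{\sa\}$. Then the following statements (i)--(iii) hold.
\begin{itemize}
\item[(i)] For $i\in\cI$, we have $X_i=z_i\tilde X_i$ for some $z_i\in\cC^*$ and some shape $\tilde X_i$.
\item[(ii)] All $N$ possible sizes and the profiles of all marked shapes occur among the $\tilde X_i$, $i\in\cI$.
\item[(iii)] For $i\in\cI$, the part of $X_i$ not covered by the pieces of $\cS_0\cup\{\sa\}$ is a single cylinder, of scaled size $\omega u$.
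\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:range} (b)]
We first define $F^\circ\in\mathscr F_{k,m}$ whose packing is $\cY$. In the table of $Y\in\cY$, let $z\Omega$ be the cell given by Lemma \ref{lem:family} (ii). The pieces are as follows.
\begin{itemize}
\item The piece of $\sa$ is $Y\setminus z\Omega$, which is a member of $\cY$ or equals $0\Omega$.
\item The piece of $s\in\cS_0$ is $zw_sY_s$.
\item The pieces of $\sbb$ and $\scc$ are $zv[0,3/4-Tu)$ and $zv11\Omega$, respectively.
\end{itemize}
Repeating $\sa$ leads from every table to the table of $\Omega$, so $F^\circ$ is regular. All its tables are exact. By Lemmas \ref{lem:cost} and \ref{lem:slack},
\[
L(F^\circ)=C^\circ+\varepsilon\delta\psi^\circ,\qquad\psi^\circ\coloneqq\tfrac34\phi(3/4-Tu)+\tfrac14\phi(1/4).
\]
Put $\mu_0\coloneqq\frac\varepsilon2\min_s\nu(s)$, and fix $\delta$ so small that $\delta(\psi^\circ+K_0)<\Delta_0\mu_0^m/m$.

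Suppose that an irreducible complete $F\in\mathscr F_{k,m}$ satisfies $L(F)\le L(F^\circ)$, and consider its tight packing. The same two lemmas give
\begin{equation}
\label{eq:avg}
\sum_i\pi_i\Delta_i<\Delta_0\mu_0^m/m,\qquad\sum_i\pi_i\psi_i\le\psi^\circ.
\end{equation}
Take a table of probability at least $1/m$, and let $\cI$ be the set of tables reachable from it by symbols of $\cS_0\cup\{\sa\}$. Each of these symbols has probability at least $\mu_0$, so $\pi_i\ge\mu_0^m/m$ for $i\in\cI$. By \eqref{eq:avg}, all tables in $\cI$ are exact, and Lemma \ref{lem:exact} applies.

By Lemma \ref{lem:exact} (ii) and Lemma \ref{lem:family} (iii), for each size there are at least as many $i\in\cI$ with $\tilde X_i$ of that size as there are members of $\cY$ of that size. Since $|\cY|=m$, all these inequalities are equalities and $\cI$ contains every table of $F$. In particular,
\begin{equation}
\label{eq:pinned}
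\text{if $\tilde X_i$ has the size of a marked shape, then it has the profile of a marked shape.}
\end{equation}

By \eqref{eq:avg}, some table $i$ has $\psi_i\le\psi^\circ$. By tightness, its pieces of $\sbb$ and $\scc$ partition the cylinder in Lemma \ref{lem:exact} (iii). Removing the prefix that defines this cylinder, we obtain a partition of $\Omega$ into sets $wY$ and $w'Y'$ of sizes $x=y_\sbb/\omega$ and $1-x$, where $Y$ and $Y'$ are among the shapes $\tilde X_j$. The function $\Psi(x)\coloneqq\frac34\phi(x)+\frac14\phi(1-x)$ is convex, and by \eqref{eq:slope},
\[
\Psi(x)=\psi_i\le\psi^\circ\le\Psi(3/4)+1.575\,Tu.
\]
Again by \eqref{eq:slope}, the right derivative of $\Psi$ at $3/4$ is at least $-1.575+1.9=0.325$, and the left derivative is at most $-1.425+1.05=-0.375$. Hence $|x-3/4|\le5Tu<1/8$. It follows that $w=\lambda$ and $x=3/4+nu$ for an integer $n$ with $|n|\le5T$.
\begin{itemize}
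\item The case $n\ge0$: Here $|w'|=2$, so $Y$ contains every block outside the $2^{h-2}$ blocks of $w'\Omega$. This contradicts \eqref{eq:pinned} and Lemma \ref{lem:family} (iv).
\item The case $n<0$: Here $|w'|=1$ and $\sz{Y'}=1/2+2|n|u$. Since $w'Y'=\Omega\setminus Y$ is a $k$-set, $Y'$ is a $(k-1)$-set. Thus $Y'$ has an even number of cells in every block. This contradicts \eqref{eq:pinned} and Lemma \ref{lem:family} (v).
\end{itemize}
Therefore every complete $F\in\mathscr F_{k,m}$ satisfies $L(F)>L(F^\circ)$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The completeness theorem of \cite{HI} depends on the freedom to add code tables. By Theorem \ref{thm:gap}, for each $m\ge2$ there are sources on which a search restricted to complete finite-delay code-tuples with at most $m$ code tables misses the least redundancy by an arbitrarily large factor. By Theorem \ref{thm:range}, the limit on the number of code tables beyond which this restriction is harmless for all sources is $2^{2^{\Theta(k)}}$.

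We have not determined the constant in the upper exponent, which lies between $1/2$ and $1$. Theorem \ref{thm:range} also leaves open the four values $2^{k-1}-4\le m\le2^{k-1}-1$, the delays $k=3,4$, and the range $m\ge2^{k-1}$ for $k<20$. Our sources have large alphabets, and we do not know what happens for a fixed alphabet.

\appendix

\section{Proofs of Lemmas}
\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:packing}}
\label{app:packing}

(Proof of (i)): By induction on $n$, the sets $X_i(x)\coloneqq f^*_i(x)X_{\tau^*_i(x)}$, $x\in\cS^n$, are non-empty disjoint subsets of $X_i$. If $|\cS|^n>2^k$, they cannot all be $k$-sets, so some $f^*_i(x)$ is non-empty. Hence $F$ is extendable. If $z\in\cP^k_{F,i}$, then $z\Omega$ contains some $X_i(x)$, so it meets the $k$-set $X_i$ and lies in it.

A violation of Definition \ref{def:dec} (ii) would therefore make two pieces meet. A violation of Definition \ref{def:dec} (i) would give $s'\ne s$ and $z\in\cP^k_{F,\tau_i(s)}$ with $f_i(s)z\preceq f^*_i(s'x)$ for some $x$. Then $X_i(s'x)$ would lie in the pieces of both $s$ and $s'$.

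(Proof of (ii)): The sets $X_i$ are non-empty by \cite[Lemma 3]{HI}. For $z\in\cP^k_{F,\tau_i(s)}$, the first $k$ bits of $f_i(s)z$ belong to $\cP^k_{F,i}$, so each piece lies in $X_i$. Suppose that the pieces of $s\ne s'$ meet, where $|f_i(s)|\le|f_i(s')|$. Then $f_i(s)z\preceq f_i(s')z'$ for some $z\in\cP^k_{F,\tau_i(s)}$ and $z'\in\cP^k_{F,\tau_i(s')}$. This violates Definition \ref{def:dec} (ii) if the two codewords have the same length, and Definition \ref{def:dec} (i) otherwise.

Let $F$ be complete and $\xi\in X_i$. The first $k+\max_s|f_i(s)|$ bits of $\xi$ form a prefix of some $f_i^*(sx)$, so $\xi$ lies in the piece of $s$. Conversely, if the packing is tight, then the sets $X_i(x)$, $x\in\cS^n$, cover $X_i$ for every $n$. Since $|f_i^*(x)|\ge\lfloor n/m\rfloor$ by \cite[Lemma 5]{HI}, every finite prefix of an element of $X_i$ is a prefix of some $f^*_i(x)$. \qed

\subsection{Proof of Lemma \ref{lem:family}}
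\label{app:family}

For an integer vector $\mathbf r$ with $R\ge r_1\ge\dots\ge r_R\ge0$, let $Y(\mathbf r)$ consist of $[0,1/2)$, the last cell of the first block of $[1/2,1)$, and the last $r_i$ cells of the $(i+1)$-th block of $[1/2,1)$ for $1\le i\le R$. These $\binom{2R}{R}\ge2^R$ shapes are porous and have distinct profiles. They lie in $[0,3/4-Tu)$ because $R+2\le2^{h-2}$.

We form a chain of $N$ shapes from $Y(0,\dots,0)$ to $\Omega$ by adding one cell at a time, in five stages.
\begin{enumerate}
\item Pass through shapes $Y(\mathbf r)$ up to $Y(R,\dots,R)$.
\item Continue in any way up to $[0,3/4-Tu)$.
\item In each of the first $48$ blocks of $[3/4,7/8)$, add the last $R$ cells from right to left. This adds $6T$ cells, and it is possible because $2^{h-3}\ge48$.
\item Continue in any way up to $[0,7/8)$.
\item Pass through the intervals $[0,x)$ up to $\Omega$.
\end{enumerate}
Let $\cY$ consist of this chain and $m-N$ further shapes $Y(\mathbf r)$, taken in non-decreasing order of size. There are enough of them, because the chain contains only $R^2+1\le N$ of the $Y(\mathbf r)$. Mark all shapes $Y(\mathbf r)$ in $\cY$ and the $6T$ shapes created in stage 3.

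Condition (i) is clear, and so is (ii) for the chain. For a further shape $Y(\mathbf r)$, decreasing the last nonzero $r_i$ by one gives a smaller $Y(\mathbf r')$, which belongs to $\cY$ by the order of selection.

The shapes of stage 3 are porous and are larger than every $Y(\mathbf r)$. Every size of a shape $Y(\mathbf r)$ occurs in stage 1, so two members of equal size are both of the form $Y(\mathbf r)$. This proves (iii).

The sizes in (iv) occur only in stage 3. Those shapes contain no block of $[3/4-Tu,1)$, which has $2^{h-2}+1$ blocks. The sizes in (v) occur only among the $Y(\mathbf r)$, since $10T=80R\le R^2$. Each $Y(\mathbf r)$ has a block with exactly one cell. \qed

\subsection{Proof of Lemma \ref{lem:rigid}}
\label{app:rigid}

The sizes give $|w'_s|=|w_s|$ for all $s$. Consider round $1$. Its head has $w'_s=\lambda$. Each of its other sets lies in a block and fills more than half of that block, so these blocks are distinct. A block containing a set of size $(T-r)u$ has room for at most $r$ cells of the head. The block containing the set of size $Tu-\theta$ has room for none, since $\theta<u$. Every other block has room for $T$ cells. These bounds form the profile of $Y^1$. The head has as many cells as $Y^1$, so it attains all of them.

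The sets of round $1$ are $(h+k)$-sets of total size $1-\theta$. Hence they leave exactly one cylinder of depth $h+k$ uncovered, and all later sets lie in it. Removing its prefix and repeating the argument proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:slack}}
\label{app:slack}

The numbers $x$, $x-ru$, and $y_s$ are representable, and $\sum_{s\in\cS_0}y_s<r$. Since $x\ge1/2+u$, either $r=1$ or $r\ge3/2$. Also $y_\sbb,y_\scc\le2^k$, so we may take $K_0\coloneqq\log(2^k/\omega)$.

By \eqref{eq:phi}, the number $p\phi(x-u)-\phi(x)=\varepsilon p^N/(1-p^N)$ does not depend on $x$. Put
\[
E_s(y)\coloneqq\frac{\phi(y)-\phi(y^*_s)}{\gamma(y^*_s)}+y-y^*_s.
\]
This function is convex, vanishes at $y^*_s$, and is positive elsewhere. Collecting the terms independent of the table into $C^\circ$ and using \eqref{eq:targets}, we obtain the stated formula for $C_i$ with
\begin{equation}
\label{eq:delta}
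\Delta_i=\frac p\varepsilon\bigl(\phi(x-ru)-\phi(x-u)\bigr)+(1-\delta)\Lambda\Bigl[\sum_{s\in\cS_0}E_s(y_s)+1-\omega-\sum_{s\in\cS_0}y_s\Bigr].
\end{equation}
It vanishes for an exact table. By \eqref{eq:slope}, we have $y\gamma(y)\le2.1$ for all $y$, so $\Lambda\le2.1/(1-\omega)\le3$. For a table that is not exact, there are three cases.

\begin{itemize}
\item The case $r\ge3/2$: The first term of \eqref{eq:delta} is at least $16p\cdot1.9(r-1)\ge30(r-1)$. The bracket is at least $-(r-1)-\omega$. Hence $\Delta_i\ge27(r-1)-3\omega\ge1$.

\item The case where $r=1$ and all $y_s$, $s\in\cS_0$, are at least $N\omega$: These $y_s$ and all $y^*_s$ are multiples of $\omega$. Thus $\sum_{s\in\cS_0} y_s\le1-\omega$, and $|y_s-y_s^*|\ge\omega$ for some $s$. The bracket is at least the smallest of the positive numbers $E_s(y^*_s\pm\omega)$.

\item The case where $r=1$ and $y_s<N\omega$ for some $s\in\cS_0$: On $(1/2,1)$, we have
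\[
(\ln\gamma)'(y)=\frac{\ln p}{u}\le-\frac1{16}\le-\frac1{32y}.
\]
The resulting bound $(\ln\gamma)'(y)\le-1/(32y)$ is invariant under doubling $y$, and $\gamma$ jumps downward at the powers of two. Hence, for $y\le y^*_s$,
\[
\frac{\gamma(y)}{\gamma(y^*_s)}\ge\Bigl(\frac{y^*_s}{y}\Bigr)^{1/32}\ge1+\frac{y^*_s-y}{32y^*_s}.
\]
By \eqref{eq:targets}, we have $y_s\le\frac47y^*_s$. Integration gives
\[
E_s(y_s)\ge\frac{(y^*_s-y_s)^2}{64y^*_s}\ge\frac{9}{49\cdot64}\cdot\frac74N\omega\ge2\omega.
\]
Since $\sum_{s\in\cS_0}y_s<1$, the bracket is at least $\omega$.
\end{itemize}
As $1-\delta\ge1/2$, each case gives a positive lower bound independent of $\delta$ and of the code-tuple. \qed

\subsection{Proof of Lemma \ref{lem:exact}}
\label{app:exact}

For $i\in\cI$, write $\sz{X_i}=Mu2^{-g}$, where $M$ is the mantissa and $0\le g\le k$. By exactness, the piece of $\sa$ has size $(M-1)u2^{-g}$.

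(Proof of (i)): If $g=0$, then $X_i$ is a shape. This is so whenever $M$ is odd, because $\sz{X_i}$ is a multiple of $u$. Let $g\ge1$. Then $M$ is even, so table $\tau_i(\sa)$ has the odd mantissa $M-1>N$, and $X_{\tau_i(\sa)}$ is a shape. Hence $z\coloneqq f_i(\sa)$ has length $g$. The $k$-set $X_i\cap z\Omega$ contains the piece of $\sa$, and its size is an even multiple of $u2^{-g}$. Its size is therefore $Mu2^{-g}$. Thus $X_i\subseteq z\Omega$, and $X_i=z\tilde X_i$ for a shape $\tilde X_i$ of size $Mu$.

(Proof of (ii) and (iii)): Within $\cI$, the symbol $\sa$ changes the mantissa $M$ to $M-1$ if $M>N+1$, and changes $N+1$ to $2N$. Hence all $N$ sizes occur.

By (i), the piece of each symbol in $\cS_0\cup\{\sa\}$ has the form $w\tilde X_j$ with $j\in\cI$. For the symbol $\sa$, we have $|w|=g$ if $M>N+1$, while $|w|=g+1$ and $\tilde X_j=\Omega$ if $M=N+1$. In both cases the piece of $\sa$ is a $(g+k)$-set, and so is $X_i$. Their difference has size $2^{-g-k}$ and is thus a single cylinder. The pieces of $\cS_0$ lie in this cylinder and have the relative sizes $y^*_s$. Applying Lemma \ref{lem:rigid} inside it gives the marked profiles and statement (iii). \qed

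\section{List of Notations}
\label{sec:notation}

\begin{tabular}{lp{0.76\textwidth}}
$\Omega$, $\sz X$ & the set of infinite binary sequences, and the uniform measure of $X\subseteq\Omega$.\\
$\mathscr F_{k,m}$ & the regular, extendable, $k$-bit delay decodable code-tuples with at most $m$ code tables.\\
$X_i$, $q_i(s)$ & the set of table $i$ in a packing, and the relative size of the piece of $s$.\\
$\phi$, $C_i$ & a potential, and the cost of table $i$.\\
$u$, $N$ & $2^{-k}$ and $2^{k-1}$.\\
$h$, $T$, $R$ & the depth $\lceil k/2\rceil$ of a block, the number $2^{k-h}$ of its cells, and $T/8$.\\
$\cY$ & the family of shapes in Lemma \ref{lem:family}.
\end{tabular}

\end{document}
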